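# One Metropolis Proposal per Step Is Optimal for Maximum Entropy Mean Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Li and Smola estimate propensity scores by stochastic gradient descent driven by a Metropolis sampler, whose mixing time can be as large as the treatment group. We show that the sampler need not mix. With one proposal per update, the last iterate has mean squared error $O(\chi/T)$ for every $T$, where $\chi$ is the second moment of the weights *at the solution only*. No estimator using $T$ draws is better by more than a constant factor in the worst case. The upper bound extends to regularized log-sum-exp objectives with convex Lipschitz scores.

## 1 Introduction

To compare a non-randomized treatment group with a control group, one reweights the first until it resembles the second. The price depends on how uneven the weights are. If the normalized weights have second moment $\chi$, then $T$ weighted observations are worth about $T/\chi$ unweighted ones. An online algorithm has to find the weights as it goes, and it may pass through candidates far more uneven than the answer. Must it pay for them too?

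The question is sharpest for the method that Agarwal, Li and Smola [1, Section 5.2] propose for maximum entropy mean matching (MEMM). It stores one treatment point, offers it a few random replacements under the Metropolis rule, and takes a gradient step at the survivor. The guarantee given in [1] is a mixing bound $2(1-1/m)^T$ for a frozen parameter, where $m$ is the size of the treatment group.

Slow mixing does occur. Let both groups be uniform on the same $m$ points with orthonormal features, so that $\chi=1$. In the notation of Section 2, the iterate $\theta_t$ has coordinates in $(\lambda/t)\mathbb Z$ that sum to zero, and at most $t$ of them are positive. If $\theta_t\ne0$ and $\lambda\ge t\log m$, its largest normalized weight is therefore at least $m/(t+1)$. The sampler's spectral gap, the reciprocal of that weight [9], is at most $(t+1)/m$.

We show that this does not slow the algorithm. Let $R$ bound the diameter of the features and let $1/\lambda$ be the regularization constant, with $\lambda R^2\ge1$. Our results are:

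1. With one proposal per update and learning rate $\lambda/t$,
$$\mathbf E\|\theta_T-\theta^*\|^2\le C\lambda^2R^2\chi/T\qquad\text{for all }T\ge1,$$
where $C$ is an absolute constant (Theorem 9). The algorithm needs no burn-in, no projection, and no knowledge of $\chi$, $R$ or $T$.
2. A matching lower bound holds for all estimators, batch solvers included (Theorem 10).
3. Under weak regularization, the sampler's visit frequencies balance the features at the rate of importance sampling with the true propensity scores (Theorem 11).

The closest rate we know is due to Iashchinskaia and Gladin [6], for the softplus method of [5]. Their last-iterate error is $O(\bar\chi\log T/T)$, where $\bar\chi$ is the *supremum* of the second moment over the parameter domain. It requires smooth scores, tuning to the horizon, and $T/\log T$ at least of order $\bar\chi$. For objectives with one log-partition term (they allow several), Theorem 9 replaces $\bar\chi$ by $\chi$ and removes the logarithm and all three requirements. In the example above, $\bar\chi$ is of order $m$ on any domain containing the iterates. Wei et al. [11] obtain $O(T^{-1/2})$ for convex problems, with variance terms accumulated along the trajectory.

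Gradient descent with a persistent chain goes back to Younes [14]. The general analyses [2, 8] control the chain uniformly over the parameters. For an independence sampler in nonconvex contrastive learning, Yau et al. [13] obtain constants polynomial in the sample size and exponential in the score range. For a *fixed* target, Deligiannidis and Lee [4] show that $\chi<\infty$ gives bounded functions a finite asymptotic variance. Theorem 8 is a one-sided, finite-time counterpart for a target that reacts to the chain.

We borrow Poisson-equation correctors from [3], the ordering of states by weight from [9], and weight clipping from [7]. Here clipping occurs only in the analysis. That learning pushes a persistent chain away from its current state is the idea behind fast weights [10] and herding [12].

## 2 Mean Matching with a Persistent Sampler

Let $p$ and $q$ be the treatment and control distributions on $\mathcal X$, either empirical or population distributions. We write $p[\psi]=\mathbf E_{x\sim p}\psi(x)$ and consider the minimizer $\theta^*$, in a separable Hilbert space, of
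$$J(\theta)=\log p\big[e^{f(\theta,\cdot)}\big]+q[h(\theta,\cdot)]+\frac{1}{2\lambda}\|\theta\|^2 .$$

**Assumption 1 (Convex Scores)** *The functions $f(\cdot,x)$ and $h(\cdot,x)$ are convex and $R$-Lipschitz, with measurable subgradients $\nabla f,\nabla h$. The function $h(0,\cdot)$ is $q$-integrable, and $\kappa:=\max(1,\,2\lambda R^2+\|f(0,\cdot)\|_\infty)$ is finite.*

**Overlap** The score at the solution, its normalized weights and their second moment are
$$s^*=f(\theta^*,\cdot),\qquad \gamma=e^{s^*}/p[e^{s^*}],\qquad \chi=p[\gamma^2]\ge1 .$$

**Algorithm** Start from $\theta_0=0$ and $x_1\sim p$. All draws are independent.

> **for** $t=1,2,\dots$ **do**
> &emsp;Draw $x'_t\sim q$ and set $G_t=\nabla f(\theta_{t-1},x_t)+\nabla h(\theta_{t-1},x'_t)$
> &emsp;Set $\theta_t=(1-\frac1t)\theta_{t-1}-\frac\lambda tG_t$
> &emsp;Draw $y\sim p$
> &emsp;Set $x_{t+1}=y$ with probability $\min(1,e^{f(\theta_t,y)-f(\theta_t,x_t)})$, and $x_{t+1}=x_t$ otherwise

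**MEMM** Let $\phi$ be a feature map of diameter at most $R$, and let $\mu=q[\phi]$. The choice $f(\theta,x)=-h(\theta,x)=\langle\theta,\phi(x)-\mu\rangle$ gives problem (25) of [1], up to an additive constant. The loop is then their algorithm with $k=1$ and $\eta_t=\lambda/t$. If $\lambda R^2\ge1$, then $\kappa=2\lambda R^2$.

## 3 Metropolis Sampling with a Moving Target

Convergence requires much less than mixing. It suffices that, on average, $f(\theta_t,\cdot)-s^*$ be not much smaller at the stored point than under $\gamma\,dp$. We prove this for arbitrary slowly moving scores.

**Assumption 2 (Moving Target)** *The points $x_t$ and functions $s_t$ are adapted to a filtration $(\mathcal F_t)$, and $x_1\sim p$. Given $\mathcal F_t$, the point $x_{t+1}$ results from one Metropolis step from $x_t$ with proposal $p$ and target proportional to $e^{s_t}dp$. For some $\kappa\ge1$ and $\epsilon_t=\kappa/t$, we have $\|s_t\|_\infty\le\kappa$ for $t\ge1$ and $\|s_t-s_{t-1}\|_\infty\le2\epsilon_t$ for $t\ge2$.*

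In this section $s^*$ is any fixed function with $\|s^*\|_\infty\le\kappa$, and $\gamma,\chi$ are defined from it as above. Put
$$d_t=s_t-s^*-p[\gamma(s_t-s^*)],\qquad D_t=\sup d_t-\inf d_t .$$

We bound $\sum_t t\,\mathbf E\,d_t(x_t)$ from below by constructing a potential. One part of it handles weights above a cap. The other handles the capped weights, and takes different forms for large and small learning rates.

A small absolute constant $\delta\le1/16$ is fixed in Section 3.5. The letter $c$ denotes absolute constants independent of $\delta$, while $C$ may depend on $\delta$. An omitted time index means $t$. Inequalities between functions hold at every point.

### 3.1 Capping the Weights

We want the capped weights to have mean one. For a prescribed cap, the required normalization can be unstable, so we let the cap float within a constant factor.

**Lemma 3** *Let $n_t>1$ satisfy $0\le\log(n_t/n_{t-1})\le2/t$. There are adapted $b_t\in[n_t,e^2n_t]$ and $\omega_t\propto e^{s_t}$ such that $w_t:=\min(\omega_t,b_t)$ has $p[w_t]=1$. From time $t-1$ to time $t$, both $\log b$ and the excess $r:=\log(\omega/w)$ change by at most $6\epsilon_t$, and $\log w$ changes by at most $12\epsilon_t$.*

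**Proof** Define
$$\Lambda_t(u)=-\log p[\min(e^{s_t-u},1)]-(1-u/\kappa)_+ .$$
The first term is continuous and nondecreasing, vanishes at $-\kappa$, and has slope one beyond $\kappa$. So $\Lambda_t$ increases at rate at least $1/\kappa$, and $\Lambda_t(u)=\log n_t$ has a unique root $u_t>-\kappa$. Set $b_t=n_t\exp((1-u_t/\kappa)_+)$ and $\omega_t=b_te^{s_t-u_t}$. Then $p[w_t]=1$ and $r_t=(s_t-u_t)_+$.

We have $\Lambda_t(u+2\epsilon)\ge\Lambda_{t-1}(u)$, and the same with the two times exchanged. Hence $|u_t-u_{t-1}|\le2\epsilon+2\kappa/t=4\epsilon$, which gives all three bounds. ∎

Until Section 4.3 we take $n_t=\max(\chi/\delta,\ \delta/\epsilon_t)$. Call $t$ *early* if $\epsilon_t\chi>\delta^2$, and *late* otherwise. At all times
$$b\ge\chi/\delta,\qquad b\ge\delta/\epsilon. \tag{1}$$
At early times $b\le e^2\chi/\delta$. At late times $\epsilon b\le e^2\delta$ and $\epsilon\le1$.

We cap the reference weights as well:
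$$z=\min(\gamma,\delta b),\qquad r^*=\log(\gamma/z),\qquad K=p[\gamma\log(\gamma/w)]\ge0 .$$
Since $s_t-s^*$ differs from $\log(\omega/\gamma)$ by a constant,
$$d=\log(w/z)+K+r-r^*-p[\gamma r]. \tag{2}$$

**Levels** For $v>0$ let
$$W(v)=p[\min(w,v)],\quad F(v)=p[w\mathbf 1_{w\le v}],\quad \tau(v)=\frac v{W(v)},\quad \ell(v)=-\log W(v).$$
As functions on $\mathcal X$, $\tau$ and $\ell$ are evaluated at $v=w(x)$. Thus $\tau$ is the mean holding time of the sampler with weights $w$.

We have $F\le W\le1$ and $W(b)=1$. Almost everywhere, $W'(v)=p(w>v)$ and $\tau'=F/W^2$. Integrating the identity $1/W=\tau'+\tau W'/W$ gives
$$\int_u^v\frac{dv'}{W(v')}\le\tau(v)(1+\ell(u))\qquad(u\le v). \tag{3}$$

**Generators** Let $L\psi(x)=\mathbf E_{y\sim p}[\alpha(x,y)(\psi(y)-\psi(x))]$, where $\alpha=\min(1,\omega(y)/\omega(x))$. Define $\tilde L$ and $\tilde\alpha$ in the same way from $w$. For bounded $\psi\ge0$,
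$$L\psi\le\tilde L\psi+\frac{r\psi}b,\qquad \tilde L\psi\le p[\psi]-\frac\psi\tau,\qquad L\psi\le p[\psi]-\frac{e^{-r}\psi}b. \tag{4}$$
Indeed, if $r(x)=0$ then $\alpha=\tilde\alpha\ge w(y)/b$. If $r(x)>0$, then $\tilde\alpha=w(y)/b$ and $e^{-r(x)}\tilde\alpha\le\alpha\le\tilde\alpha$. In both cases $\mathbf E_y\tilde\alpha=1/\tau$.

For a function of the form $\psi(x)=\int_{w(x)}^bj(v)\,dv$, separating upward from downward moves and using Fubini's theorem gives
$$\tilde L\psi=-\int_w^bjW'\,dv+\frac1w\int_0^wjF\,dv. \tag{5}$$

**Lemma 4** *The function $\Gamma=\int_w^bdv/W(v)$ satisfies*
$$0\le\Gamma\le b(1+\ell)\le3\kappa b,\qquad L\Gamma\le\tilde L\Gamma\le1-\ell,\qquad \Gamma_t-\Gamma_{t-1}\le18\epsilon b .$$

**Proof** The first claim follows from (3) and $W(w(x))\ge\inf w\ge e^{-2\kappa}$. The second follows from (4) and (5), because $F\le W$ and $\Gamma$ vanishes where $r>0$.

For the third, write $\Gamma=\int_{\log w}^{\log b}\tau(e^u)\,du$. Since $1/\tau(v)=p[\min(w/v,1)]$, we have $\tau_t(v)\le\tau_{t-1}(ve^{12\epsilon})$. So the range $u\le\log b_{t-1}-12\epsilon$ contributes at most $\Gamma_{t-1}$. The remaining range has length at most $18\epsilon$, and the integrand is at most $b$. ∎

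### 3.2 Weights above the Cap

The following potential controls the last three terms of (2).

**Lemma 5** *We have*
$$L(-\delta^2r^2/\epsilon)\le2\sqrt\delta\,r-p[\gamma r]+\epsilon\chi/\delta^2. \tag{6}$$
*Moreover, $Q=-\delta^2r^2/\epsilon+\epsilon\gamma^2/\delta^4$ satisfies*

- (a) $LQ\le(\frac12+2\sqrt\delta)r-r^*-p[\gamma r]+C\epsilon\chi$,
- (b) $tQ_t-(t-1)Q_{t-1}\le12\delta^2tr+C\kappa$,
- (c) $\epsilon Q\ge (r^*)^2-\delta^2(D+r^*)^2$.

**Proof** A proposal with $r(y)>r(x)$ is accepted and raises $r^2$ by at least $(r(y)-r(x))^2$. A proposal with $\Delta=r(x)-r(y)>0$ is accepted with probability $e^{-\Delta}w(y)/b$ and lowers $r^2$ by at most $2\Delta r(x)$. Since $2\Delta e^{-\Delta}\le1$,
$$L(-r^2)(x)\le-p[(r-r(x))_+^2]+r(x)/b .$$
Next, $p(r>0)\le1/b$, so Cauchy–Schwarz and (1) give $p[\gamma\mathbf 1_{r>0}]\le\sqrt\delta$. Therefore
$$p[\gamma r]\le p[\gamma(r-r(x))_+]+\sqrt\delta\,r(x)\le\frac{\delta^2}\epsilon p[(r-r(x))_+^2]+\frac{\epsilon\chi}{4\delta^2}+\sqrt\delta\,r(x).$$
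These two displays and $\delta^2/(\epsilon b)\le\delta$ prove (6).

(a) By (4) and (1),
$$L(\epsilon\gamma^2/\delta^4)\le\epsilon\chi/\delta^4-\Big(\frac{\gamma}{\delta b}\Big)^2e^{-r}.$$
The subtracted term is nonnegative, and equals $e^{2r^*-r}$ when $r^*>0$. Hence it is always at least $r^*-r/2$. Add (6).

(b) The term $t\epsilon_t\gamma^2$ does not depend on $t$, and $r_{t-1}\le r+6\epsilon$. So the increment is at most $(t\delta^2/\epsilon)(12\epsilon r+36\epsilon^2)$.

(c) If $\omega\ge2\gamma$ everywhere, then $1=p[w]\ge p[\min(2\gamma,b)]\ge2-\chi/b>1$. So $\inf\omega/\gamma\le2$. Thus $\omega\le2e^D\gamma$, and $r\le D+r^*$. Finally, $r^*\le\gamma/(\delta b)\le\epsilon\gamma/\delta^2$. ∎

### 3.3 Large Learning Rates

At early times we can afford a constant loss per step, since $1\le\epsilon\chi/\delta^2$.

**Lemma 6** *For early $t$, let $P=\Gamma+z$. Then*

- (a) $LP\le\log(w/z)+\delta r+C\epsilon\chi$,
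- (b) $tP_t-(t-1)P_{t-1}\le C\kappa\chi$,
- (c) $0\le P\le C\kappa\chi$.

**Proof** By (4), $\tilde Lz\le1-z/\tau\le\log(\tau/z)=\log(w/z)+\ell$. Passing to $Lz$ adds at most $\delta r$. Adding $L\Gamma\le1-\ell$ gives (a). Lemma 4 gives (c). Together with $z_t-z_{t-1}\le6\epsilon b$, it also gives $P_t-P_{t-1}\le24\epsilon b$. This and (c) imply (b). ∎

### 3.4 Small Learning Rates

At late times a constant loss is too large. We remove it by solving a Poisson equation exactly. A second potential then pays for the sensitivity of that solution to changes in the target. Define
$$V=p[w^2]\le b,\qquad g=2\log(1+z/w),\qquad B(v)=p[gw\mathbf 1_{w\le v}],\qquad j=B/W^2,$$
$$S=g\tau+\int_w^Vj(v)\,dv,\qquad M=V\Gamma+w^2+z^2,\qquad N=V(1+\ell)+w+z .$$
The integral in $S$ is signed.

**Lemma 7** *For late $t$, let $P=S+\epsilon M/\sqrt\delta$. Then*

- (a) $LP\le\log(w/z)+c\sqrt\delta\,(K+r)+C\epsilon\chi-\epsilon N/(2\sqrt\delta)$,
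- (b) $tP_t-(t-1)P_{t-1}\le c\kappa N$ *if $t-1$ is also late,*
- (c) $-c\sqrt\delta\,(D+r^*)^2/\epsilon\le P\le c\kappa b$.

**Proof** Since $(w-V)_+\le w^2/(4V)$,
$$W(V)\ge\tfrac34,\qquad \tau(v)\le\tfrac43\max(v,V). \tag{7}$$

*Drift of $S$.* Fix $x$ and put $k(v)=\min(w(x),v)/(w(x)W(v))$, so that $k(b)=1$. From the definition of $\tilde L$,
$$\tilde L(g\tau)(x)=p[gw\,k(w)]-g(x).$$
We have $k'=F/(w(x)W^2)$ below $w(x)$ and $k'=-W'/W^2$ above it. By (5), the integral term of $S$ therefore has drift $\int_0^bBk'\,dv=p[gw(1-k(w))]$. Hence
$$\tilde LS=p[gw]-g .$$
Jensen's inequality gives $p[gw]\le2\log(1+p[z])\le2\log2$. The inequality $1+a\ge2\sqrt a$ gives $g\ge2\log2-\log(w/z)$. The function $S+\int_V^bj\,dv$ is nonnegative, and where $r>0$ it equals $gb\le2\delta b$. Applying (4) to it yields
$$LS\le\log(w/z)+2\delta r. \tag{8}$$

*Drift of $M$.* By (7), $w^2/\tau\ge\frac34(w-V)$, and $z^2/\tau\ge z/2-\tau/16\ge z/2-(w+V)/12$. Lemma 4 and (4) now give
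$$LM\le V(1-\ell)+V+\chi-\frac{w^2+z^2}\tau+2br\le4V+\chi-\frac N2+2br. \tag{9}$$
Splitting on whether $w\le4\gamma$ shows that $w^2\le16\gamma^2+4b(\sqrt w-\sqrt\gamma)^2$. Relative entropy dominates squared Hellinger distance, so $V\le16\chi+4bK$. Inserting this in (9), and using (8) and $\epsilon b\le e^2\delta$, proves (a).

*Size.* For $a\ge0$ and $v>0$,
$$\log(1+a)=\ell(v)+\log\big(W(v)(1+a)\big)\le\ell(v)+W(v)a .$$
Taking $a=z/w$ gives
$$g\tau\le2\ell\tau+2z,\qquad j(v)\le2\ell(v)\tau'(v)+\frac2{W(v)},\qquad vj(v)\le2\tau(v)(1+\ell(v)).$$
By (3) and (7), it follows that
$$g\tau\le cN,\qquad\Big|\int_w^Vj\,dv\Big|\le cN,\qquad vj(v)\le cN, \tag{10}$$
where the last bound holds for $v$ within a factor $e^{36}$ of $w(x)$ or of $V$. For it we use that $W$ and $\tau$ are nondecreasing with product $v$, so neither changes by a larger factor than $v$ does. Also $M\le bN$. Thus $P\le cN\le c\kappa b$, the upper bound in (c).

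*Sensitivity.* Put $a=12\epsilon\le12$. From time $t-1$ to time $t$, the quantities $w$, $z$ and $W(v)$ change by a factor at most $e^a$, while $g$ and $V$ change by a factor at most $e^{2a}$. So $g\tau$ changes by a factor at most $e^{c\epsilon}$, and
$$e^{-7a}j_t(ve^{-a})\le j_{t-1}(v)\le e^{7a}j_t(ve^a).$$
Substitute $ve^{\mp a}$ for $v$. The integral in $S_{t-1}$ then lies between two integrals of $j_t$, multiplied by $e^{\mp8a}$, whose endpoints are within a factor $e^{3a}$ of $w_t$ and $V_t$. By (10), $|S_t-S_{t-1}|\le c\epsilon N$. Lemma 4 gives $M_t-M_{t-1}\le c\epsilon bN$. Claim (b) now follows from $\kappa\ge1$, $\epsilon b\le e^2\delta$ and
$$tP_t-(t-1)P_{t-1}=(t-1)(S_t-S_{t-1})+S_t+\kappa(M_t-M_{t-1})/\sqrt\delta .$$

*Lower bound.* If $w(x)\le V$, then $P(x)\ge0$. Otherwise put $A=D+r^*(x)$. Every $y$ with $w(y)<w(x)$ has $r(y)=0$. Since $\log(z/w)=\log(\gamma/\omega)+r-r^*$, its value at $y$ exceeds its value at $x$ by at most $A$. Hence $g(y)\le g(x)+2A$, and $j(v)\le(g(x)+2A)\tau'(v)$ for $v<w(x)$.

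By (7), $S\ge-2A\tau\ge-3Aw$ at $x$. So $P\ge\epsilon w^2/\sqrt\delta-3Aw\ge-9\sqrt\delta A^2/(4\epsilon)$. ∎

### 3.5 The Tracking Inequality

**Theorem 8** *Under Assumption 2, there is an absolute constant $C$ such that, for all $T\ge1$,*
$$\sum_{t=1}^Tt\,\mathbf E\,d_t(x_t)\ge-C\kappa\chi T-\frac{T^2}{8\kappa}\mathbf E D_T^2 .$$

**Proof** Let $\Phi=P+Q$. Add parts (a) and (b) of Lemma 5 to those of Lemma 6 or 7, and use (2). For every $t\ge2$ other than the first late time, this gives
$$t(\Phi_t+L\Phi_t)-(t-1)\Phi_{t-1}\le td_t+C\kappa\chi-(\tfrac12-c\sqrt\delta)\,t(r+K)-\Big(\frac1{2\sqrt\delta}-c\Big)\kappa N,$$
where the last term is absent at early times. Parts (c) give $\epsilon\Phi\ge(r^*)^2-c\sqrt\delta(D+r^*)^2$. As $c$ does not depend on $\delta$, we can fix $\delta$ so small that
$$t(\Phi_t+L\Phi_t)-(t-1)\Phi_{t-1}\le td_t+C\kappa\chi,\qquad\Phi_t\ge-\frac{D_t^2}{8\epsilon_t}. \tag{11}$$

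At the first late time, $P_{t-1}\ge0$ and $P_t\le c\kappa b_t\le C\kappa\chi$, since $b_t\le e^6b_{t-1}$. So the first inequality in (11) holds there with an additional term $C\kappa\chi t$.

Evaluate that inequality at $x_t$. Since $\mathbf E[\Phi_t(x_{t+1})\mid\mathcal F_t]=(\Phi_t+L\Phi_t)(x_t)$, the expectations telescope:
$$T\,\mathbf E\Phi_T(x_{T+1})-\mathbf E\Phi_1(x_2)\le\sum_{t=2}^Tt\,\mathbf E\,d_t(x_t)+C\kappa\chi T .$$
Time 1 is early, and $x_2$ is one of two draws from $p$. Hence $\mathbf E\gamma(x_2)^2\le2\chi$ and $\mathbf E\Phi_1(x_2)\le C\kappa\chi$. The bound $|d_1|\le4\kappa$ and the second inequality in (11) finish the proof. ∎

## 4 Rates for Distribution Matching

### 4.1 Convergence of the Last Iterate

**Theorem 9** *Under Assumption 1, the algorithm satisfies*
$$\mathbf E\|\theta_T-\theta^*\|^2\le C\lambda\kappa\chi/T$$
*for all $T\ge1$ and an absolute constant $C$. For MEMM with $\lambda R^2\ge1$, this is $O(\lambda^2R^2\chi/T)$.*

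**Proof** The directional derivative of $J$ at $\theta^*$ towards any $\theta$ is nonnegative. Dominated convergence and the convexity of $f$ and $h$ turn this into
$$p[\gamma(f(\theta,\cdot)-s^*)]+q[h(\theta,\cdot)-h(\theta^*,\cdot)]+\langle\theta-\theta^*,\theta^*\rangle/\lambda\ge0. \tag{12}$$
Taking $\theta=0$ shows that $\|\theta^*\|\le2\lambda R$. Since $\theta_t=-\frac\lambda t\sum_{i\le t}G_i$, we also have $\|\theta_t\|\le2\lambda R$ and $\|\theta_t-\theta_{t-1}\|\le4\lambda R/t$. Thus $s_t=f(\theta_t,\cdot)$ satisfies Assumption 2, and $\|s^*\|_\infty\le\kappa$.

Let $U_t=t(\theta_t-\theta^*)/\lambda$, so that $U_t=U_{t-1}-(G_t+\theta^*/\lambda)$. The subgradient inequality, the independence of $x'_t$ from $\theta_{t-1}$, and (12) give
$$\mathbf E\langle\theta_{t-1}-\theta^*,\,G_t+\theta^*/\lambda\rangle\ge\mathbf E\,d_{t-1}(x_t).$$
Consequently
$$\mathbf E\|U_t\|^2\le\mathbf E\|U_{t-1}\|^2-\frac{2(t-1)}\lambda\mathbf E\,d_{t-1}(x_t)+16R^2 .$$
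We have $|td_t-(t-1)d_{t-1}|\le8\kappa$ and $R^2\le\kappa/(2\lambda)$. Summing over $t$ and applying Theorem 8 yields
$$\mathbf E\|U_T\|^2\le\frac{C\kappa\chi T}\lambda+\frac{T^2}{4\lambda\kappa}\mathbf ED_T^2 .$$
Since $D_T\le2\lambda R\|U_T\|/T$, the last term is at most $\frac12\mathbf E\|U_T\|^2$. Rearranging proves the claim. ∎

### 4.2 A Matching Lower Bound

Among dimension-free bounds, Theorem 9 has the right dependence on all four parameters. The proof is a standard hypercube argument. A condition $\lambda R^2\gtrsim\log\chi$ is unavoidable, since MEMM always has $\chi\le e^{2\lambda R^2}$.

**Theorem 10** *Let $T\ge\chi_0\ge2$ and $\lambda R^2\ge16\log\chi_0$. There are a finite set $\mathcal X$, features of diameter $R$, a control distribution $q$, and a family of treatment distributions with $\chi\le\chi_0$ such that the following holds. Every estimator $\hat\theta$ of the MEMM solution that knows $q$ and sees $T$ draws from $p$ satisfies*
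$$\max_p\mathbf E\|\hat\theta-\theta^*\|^2\ge\frac{\lambda^2R^2\chi_0}{96\,T}.$$

**Proof** Put $\rho=R/2$ and $n=\lceil2T/\chi_0\rceil$, so that $2\le n\le3T/\chi_0$. Let $\mathcal X$ consist of a point $0$ and the points $(i,\pm1)$ for $1\le i\le n$. For orthonormal $e_0,\dots,e_n$, set $\phi(0)=0$ and $\phi(i,\pm1)=\rho(e_0\pm e_i)$. For $\sigma\in\{\pm1\}^n$, let $p_\sigma$ put mass $1/(n\chi_0)$ on each $(i,\sigma_i)$ and the rest on $0$. Define
$$a=\frac{\lambda\rho}{2n}+\frac{\log(\chi_0-1)}\rho,\qquad\theta_\sigma=ae_0-\frac{\lambda\rho}{2n}\sum_i\sigma_ie_i,\qquad\mu=\Big(\frac\rho2+\frac a\lambda\Big)e_0 .$$
Since $0\le a/\lambda\le\rho/2$, the vector $\mu$ is the mean of a mixture $q$ of the point mass at $0$ and the uniform distribution on the other points.

Tilting $p_\sigma$ by $\theta_\sigma$ puts mass $1/2$ on $0$ and mass $1/(2n)$ on each $(i,\sigma_i)$. The tilted mean is $\mu-\theta_\sigma/\lambda$, so $\theta^*=\theta_\sigma$. Moreover $\chi=\chi_0/4+\chi_0/(4(\chi_0-1))\le\chi_0$.

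Draw $\sigma$ uniformly. Index $i$ goes unobserved with probability at least $1-T/(n\chi_0)\ge1/2$, and $\sigma_i$ is then uniform given the data. The Bayes risk is therefore at least $\frac n2(\lambda\rho/2n)^2=\lambda^2R^2/(32n)$. ∎

### 4.3 Visit Frequencies as Weights

The quantity $\chi$ describes the fitted weights, whereas the overlap assumption in [1] concerns the true ratio $\beta=dq/dp$. A second moment of $\beta$ alone is enough for the stored points to balance the features, whether or not the exponential model is correct.

**Theorem 11** *For MEMM with $\lambda R^2\ge1$ and $\chi_q:=p[\beta^2]<\infty$,*
$$\mathbf E\Big\|\frac1T\sum_{t=1}^T\phi(x_t)-\mu\Big\|^2\le C\Big(\frac{R^2\chi_q}T+\frac{1+\log\chi_q}\lambda\Big).$$

For $\lambda R^2\ge T$, the right side is $O(R^2\chi_q/T)$, the usual guarantee for importance sampling with $\beta$ known.

**Proof** Apply Lemma 3 with $n_t=\chi_q/\delta$. Put $\bar\epsilon_t=\max(\epsilon_t,\delta^2/\chi_q)$ and $\Phi=\Gamma-\delta^2r^2/\bar\epsilon$. Lemma 4 is unchanged. The proof of (6) used only (1) and the second moment of $\gamma$, so (6) holds with $(\beta,\chi_q,\bar\epsilon)$ in place of $(\gamma,\chi,\epsilon)$.

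Since $p[\beta s_t]=0$ and $p[\beta\log w]\le p[\beta\log\beta]\le\log\chi_q$,
$$s_t=\log\omega-p[\beta\log\omega]\ge\log w+r-p[\beta r]-\log\chi_q .$$
Also $L\Gamma\le1-\ell\le1+\log w$. Hence
$$L\Phi\le s_t-r/2+2+\log\chi_q+C\epsilon\chi_q .$$
As $t/\bar\epsilon_t$ is nondecreasing, Lemma 4 and the proof of Lemma 5(b) give $t\Phi_t-(t-1)\Phi_{t-1}\le C\kappa\chi_q+tr/2$.

Now let $D_t=\sup s_t-\inf s_t$. The function $r$ vanishes somewhere, so $r\le D$ and $\Phi\ge-D^2/(8\epsilon)$. Moreover $\Phi_1\le C\kappa\chi_q$. Telescoping as in Theorem 8,
$$\sum_{t\le T}t\,\mathbf Es_t(x_t)\ge-C\kappa\chi_qT-(2+\log\chi_q)T^2-\frac{T^2}{8\kappa}\mathbf ED_T^2 .$$

Finally, let $U_t=t\theta_t/\lambda=\sum_{i\le t}(\phi(x'_i)-\phi(x_i))$. We have $\mathbf E\langle\theta_{t-1},G_t\rangle=\mathbf Es_{t-1}(x_t)$. The recursion in the proof of Theorem 9, with $s_t$ in place of $d_t$, therefore gives
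$$\mathbf E\|U_T\|^2\le C\big(R^2\chi_qT+(1+\log\chi_q)T^2/\lambda\big).$$
The claim follows from $\mathbf E\|\sum_{t\le T}(\phi(x'_t)-\mu)\|^2\le R^2T$. ∎

## 5 Conclusions

The Metropolis algorithm of [1] pays only for the unevenness of its final weights. It stores one point and one parameter vector and makes one proposal per step, yet it attains the minimax error up to a constant. The size of the treatment group, the dimension and the mixing times along the way do not enter the bound.

We have not optimized the constant, which the proof leaves large, and we report no experiments. The analysis covers one proposal per update and one log-partition term. Several proposals per update, and sums of log-partition terms as in Cox regression, would need further arguments.
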